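# Nash Seeking with Chirped Sinusoids: Exact Convergence at the Minimax Rate for Arbitrary Ergodic States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanif, Tembine, Assaad and Zeghlache studied sinusoidal Nash seeking when payoffs depend on a hidden random state. They showed that the iterates follow an ODE whose solutions approach a neighborhood of the equilibrium. We give a deterministic distributed scheme whose actions converge almost surely to the equilibrium itself, for every stationary ergodic state process. No Markov or mixing property is needed. For $\beta$-smooth payoffs, $\beta\ge2$, and noise of finite variance, the root mean square estimation error at time $k$ is at most of order $k^{-(\beta-1)/(2\beta)}$ plus the error of an ergodic average of the gradients. We prove that both terms are unavoidable, even for centralized randomized algorithms. However long the memory of the state, the scheme follows exact-gradient play at the first of these two rates. The results extend to noise of infinite variance.

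## 1 Introduction

Consider $N$ selfish nodes that interact in discrete time. At time $k$, node $j$ chooses a real action $a_{j,k}$ and receives one number,
$$\tilde r_{j,k}=r_j(S_k,a_k)+\eta_{j,k}.$$
Here $a_k$ is the action profile, $S_k$ is the state of the environment and $\eta_{j,k}$ is noise. The node sees neither the state nor the other actions, and it has no formula for $r_j$. The aim is to reach a Nash equilibrium of the expected game. Three lines of work bear on this problem.

- **Sinusoidal probing.** Frihauf, Krstic and Başar [2] developed sinusoidal Nash seeking in continuous time. Stanković, Johansson and Stipanović [3] obtained almost sure convergence with vanishing amplitudes and state-independent measurement noise. Hanif et al. [1] introduced state-dependent payoffs. Their main theorem says that the iterates, if bounded, follow a non-autonomous ODE on finite windows. Near a diagonally dominant equilibrium, they bound the error of this ODE by a decaying term plus a residual. Their proof treats the payoff fluctuations as martingale differences, which is valid for independent states but not for general correlated ones. Fast rates for noise-free sinusoidal schemes are given in [4].

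- **Random probing.** In strongly monotone games, the mean square rate $k^{-1/3}$ of [5] was improved to $k^{-1/2}$, up to logarithms, in [6, 7]. It was extended to strongly variationally stable equilibria in [8]. The faster rates of [9] use differences of exact payoff values. For a single optimizer with a $\beta$-smooth objective, the optimal mean square rate is $k^{-(\beta-1)/\beta}$ [10, 11]; see [12] for the dependence on dimension and [13] for saddle points.

- **Correlated noise.** Probing signals drawn independently of an additive noise can cancel it under weak conditions. This idea goes back to Granichin and is used in [11, 14]. Liu and Krstic [15] treat ergodic signals with random probing and constant gains. Prokhorov et al. [16] obtain the optimal one-point rate $k^{-1/2}$, up to logarithms, for smooth strongly convex optimization. They use random directions and assume a uniformly geometrically ergodic Markov state. Chandak et al. [17] allow long memory or heavy tails, but with gradient feedback.

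### 1.1 Contribution

We keep deterministic sinusoidal probing and the feedback model of [1], but change the waveform and the update schedule. We prove the following.

1. The actions converge almost surely to the exact equilibrium for every stationary ergodic state (Theorem 1). Convergence is global in strongly monotone games, and local under the stability conditions of [1].
2. The error is bounded by a sum of two terms, one due to payoff-only feedback and one due to the memory of the state (Theorem 2). For independent or uniformly ergodic Markov states the mean square rate is $k^{-(\beta-1)/\beta}$. For $\beta>2$ this is faster than the rates in [6, 7, 8, 16].
3. The distance to exact-gradient play on the same state path has no memory term (Theorem 3).
4. The error bound is minimax optimal in $k$, with no logarithmic gap (Theorem 4).

We know of no earlier deterministic probing scheme with these guarantees, even for one node.

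Several ingredients are borrowed. Bias cancellation by a kernel is due to Polyak and Tsybakov [10]. The flat spectrum of a chirp is classical, and so is the use of the spectral theorem to bound weighted ergodic sums. Chirps were used in extremum seeking, for prescribed-time convergence, in [18]. Our comparison of several amplitudes is in the spirit of Lepski's method [19]. The new step is Proposition 1. It controls the gradient estimate at a point that may be arbitrarily correlated with all future states.

### 1.2 Structure of the paper

Section 2 describes the algorithm and Section 3 states the results. Section 4 applies them to power control, and Section 5 concludes. The proofs are in the appendices.

### 1.3 Notations

| Symbol | Meaning |
|---|---|
| $\mathcal A=\prod_j\mathcal A_j$ | compact box in $\mathbb R^N$ with nonempty interior |
| $\Pi$ | coordinatewise projection onto $\mathcal A$ |
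| $\lvert x\rvert$, $\lVert X\rVert_p$ | maximum norm, and $(\mathbb E\lvert X\rvert^p)^{1/p}$ |
| $m$, $\lvert m\rvert$, $e_j$ | multi-index, its order, and the $j$th unit vector |
| $\beta\ge2$, $d=\lceil\beta\rceil-1$ | smoothness and Taylor degree |
| $p\in(1,2]$, $\nu=1-1/p$ | moment order and averaging exponent |
| $\alpha=\nu(\beta-1)/\beta$ | rate exponent |

## 2 Problem Formulation and Proposed Algorithm

**Definition 1 (State-independent equilibrium).** A profile $a^*\in\mathcal A$ is a Nash equilibrium if each $a_j^*$ maximizes $\mathbb E\,r_j(S_0,\cdot,a^*_{-j})$ on $\mathcal A_j$.

For a step size $\lambda>0$, put
$$g_j(s,a)=\partial_{a_j}r_j(s,a),\qquad \bar g(a)=\mathbb E\,g(S_0,a),\qquad \Phi(a)=\Pi(a+\lambda\bar g(a)).$$
Thus $\Phi$ is one step of gradient play in the expected game.

### 2.1 Learning algorithm

The nodes share a clock and know their own indices. They also share $\beta$, $p$, $\lambda$, a growth factor $\gamma>1$ and integers $n_0,L\ge1$. Stage $i\ge0$ has length $n_i=\lceil n_0\gamma^i\rceil$ and starts at time $k_i=\sum_{i'<i}n_{i'}$. Set
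$$b_i=n_i^{-\nu/\beta},\qquad \delta_i=b_i^{1/L},\qquad l(\theta)=1+(\lfloor\theta\rfloor\bmod L).$$
With $\Omega_j=(2d+1)j$, the probing and demodulating signals of node $j$ are
$$u_j(\theta)=\sin(2\pi\theta)\sin(2\pi\Omega_j\theta),\qquad K_j(\theta)=4\sin(2\pi\Omega_j\theta)\sum_{\kappa=1}^d\kappa\sin(2\pi\kappa\theta).$$

**Algorithm 1.** Start from a fixed $x_0\in\mathcal A$. In stage $i$, node $j$ does the following.

1. For $\tau=0,\dots,n_i-1$, it sets $\theta_\tau=\tau^2/n_i$ and plays
$$a_{j,k_i+\tau}=x_{j,i}+\delta_i^{\,l(\theta_\tau)}u_j(\theta_\tau).$$
2. For $l=1,\dots,L$, it accumulates
$$D_{j,l}=\frac{L}{n_i\delta_i^{\,l}}\sum_{\tau:\ l(\theta_\tau)=l}K_j(\theta_\tau)\,\tilde r_{j,k_i+\tau}.$$
3. It projects $D_{j,L}$ successively onto the intervals
$$I_l=[D_{j,l}-\delta_i^{\,l-1},\,D_{j,l}+\delta_i^{\,l-1}],\qquad l=L-1,\dots,1,$$
and calls the result $\hat g_{j,i}$.
4. It computes its own coordinate of $x_{i+1}=\Pi(x_i+\lambda\hat g_i)$.

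The estimate of the equilibrium at a time $k$ in stage $i$ is $\hat a_k=x_i$.

### 2.2 Interpretation of the proposed algorithm

For $L=1$, step 3 is void. As in [1], each node then multiplies its payoff by a trigonometric signal and sums the products.

Exact convergence of the actions requires a vanishing amplitude, and a fixed frequency is then unsafe. Take $\Omega$ irrational and $U$ uniform on $[0,1]$. The noise $\cos2\pi(\Omega k+U)$ is stationary and ergodic. Its time average against $\sin 2\pi\Omega k$ tends to $-\frac12\sin2\pi U$, so division by a vanishing amplitude makes it diverge. The quadratic phase $\theta_\tau$ spreads the probe over all frequencies and prevents this resonance.

A second difficulty is that $x_i$ depends on past states, which may determine the future ones. Step 3 deals with this when the payoffs have few derivatives. The estimates at large amplitudes are accurate on large regions, and they confine the more precise estimates at small amplitudes.

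## 3 Main results

**Assumption 1 (A1: States and noise).** The process $(S_k)_{k\in\mathbb Z}$ is stationary, ergodic and unaffected by the actions. For each $j$, $(\eta_{j,k})_{k\ge0}$ is a martingale difference sequence with $\|\eta_{j,k}\|_p\le H$. It may depend on the actions.

Correlated additive noise is covered by making it a component of the state.

**Assumption 2 (A2: Smoothness).** Each $r_j$ is measurable and $\|r_j(S_0,0)\|_p\le H$. For every $s$, $r_j(s,\cdot)\in C^d(\mathbb R^N)$. Its derivatives of orders $1$ to $d$ are bounded by $H$, and those of order $d$ are $(\beta-d)$-Hölder with constant $H$. The number of levels is chosen in one of two ways:

- (i) $L\ge3N+3$, with no further condition on the payoffs;
- (ii) $L=1$, if the derivatives of orders $1$ to $d+N$ are continuous and bounded by $H$.

Payoffs given only near $\mathcal A$ can be extended by applying a smooth cutoff to $r_j(s,\cdot)-r_j(s,x_0)$. For large $n_0$ the algorithm never sees the change. In particular, smooth payoffs with a compact state space, as in [1], satisfy A2(ii) for every $\beta$.

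**Assumption 3 (A3: Stability of the expected game).** There are a Nash equilibrium $a^*$ and constants $M\ge1$ and $q\in(0,1)$ such that
$$|\Phi^t(x)-a^*|\le Mq^t|x-a^*|\qquad(x\in\mathcal A,\ t\ge0).$$
The growth factor is chosen so that $\gamma q<1$.

**Remark 1.** For small $\lambda$ and $\gamma$ near $1$, A3 holds if the expected game is strongly monotone, or if $a^*$ is strongly variationally stable as in [8]. It also holds on small boxes around an equilibrium that satisfies the local maximum and diagonal dominance conditions of [1]. See Appendix B.

### 3.1 Convergence to the equilibrium

**Theorem 1 (Almost Sure Convergence).** Under A1 and A2, almost surely,
$$\lim_{i\to\infty}|x_{i+t}-\Phi^t(x_i)|=0\quad\text{for every }t\ge1.$$
If A3 also holds, then $\hat a_k\to a^*$ and $a_k\to a^*$ almost surely, from every $x_0\in\mathcal A$.

We measure the memory of the state by
$$\rho(n)=\Big\|\sup_{a\in\mathcal A}\Big|\frac1n\sum_{k=0}^{n-1}g(S_k,a)-\bar g(a)\Big|\Big\|_p,\qquad \bar\rho_k=\max_{1\le n\le k}\frac nk\,\rho(n).$$
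Both tend to zero under A1 and A2. They involve only gradients, so additive noise does not enter them, however it is correlated.

**Theorem 2 (Error Bound).** Under A1–A3, for all $k\ge1$,
$$\|\hat a_k-a^*\|_p\le C\,(k^{-\alpha}+\bar\rho_k).$$
The constant depends only on $N,\beta,p,H,\mathcal A,M,q$ and the parameters of the algorithm.

If instead $\gamma=1$ and $n_0$ is large enough, then for all $i\ge0$,
$$\|x_i-a^*\|_p\le C\,\big(q_2^{\,i}+n_0^{-\alpha}+\rho(n_0)\big),$$
with $C$ and $q_2<1$ independent of $n_0$.

The second bound corresponds to the fixed learning rate theorem of [1], and it holds uniformly in time.

**Corollary 1 (Independent or Markov States).** Assume A1–A3 with $p=2$. If the states are independent, or form a uniformly ergodic Markov chain, then
$$\mathbb E|\hat a_k-a^*|^2=O\big(k^{-(\beta-1)/\beta}\big).$$

*Proof.* Apply Hoeffding's inequality, or its version for uniformly ergodic chains [23], on a grid of mesh $n^{-1/2}$. Since $g$ is bounded and Lipschitz in $a$, a union bound gives $\rho(n)=O(\sqrt{\log n/n})$. As $\alpha<1/2$, it follows that $\bar\rho_k=o(k^{-\alpha})$. ∎

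### 3.2 Convergence to exact-gradient play

Suppose the nodes were told their exact gradients in the realized states. They could then run
$$y_0=x_0,\qquad y_{i+1}=\Pi(y_i+\lambda G_i(y_i)),\qquad G_i(a)=\frac1{n_i}\sum_{\tau=0}^{n_i-1}g(S_{k_i+\tau},a).$$

**Theorem 3 (Tracking).** Assume A1–A3. Suppose that $a^*$ is interior to $\mathcal A$ and that each $r_j(s,\cdot)$ is $C^2$, the latter being automatic for $\beta>2$. Then $n_i^{\alpha}|x_i-y_i|$ is bounded in probability, and
$$|x_i-y_i|=o\big(n_i^{-\alpha}\log n_i\big)\quad\text{almost surely.}$$

Here $n_i$ is of the order of the elapsed time. The exponent is the same however slowly the ergodic averages converge.

### 3.3 Optimality

Let $\varphi:\mathbb N\to(0,1]$ be nonincreasing, with $\sqrt n\,\varphi(n)$ nondecreasing. Fix $\mathcal A=[-1,1]^N$, $\lambda=M=1$, $q=1/2$, and a sufficiently large $H$ depending on $\beta$. Let $\mathcal G_\varphi$ be the class of models that satisfy A1, A2(i) and A3 with these constants and have $\rho\le\varphi$.

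**Theorem 4 (Lower Bound).** There is $c>0$ with the following property. Let an algorithm output $\hat a$ after $k\ge1$ rounds. It may be centralized and randomized, and it may observe the states. Then
$$\sup_{\mathcal G_\varphi}\mathbb E|\hat a-a^*|\ge c\,\big(k^{-\alpha}+\varphi(k)\big).$$

On $\mathcal G_\varphi$ we have $\bar\rho_k\le\varphi(k)$. Hence Algorithm 1 attains the minimax rate for every such $\varphi$, without knowing $\varphi$.

## 4 Example: A Wireless Network with Correlated Fading

In the interference channel of [1], $a_j$ is a transmit power and $s_{j'j}\ge0$ is the gain from transmitter $j'$ to receiver $j$. The payoff is
$$r_j(s,a)=B\log\Big(1+\frac{a_js_{jj}}{\sigma^2+\sum_{j'\ne j}a_{j'}s_{j'j}}\Big)-\pi_ja_j,$$
where $B$ is the bandwidth and $\pi_j$ is a price. Let $\mathcal A\subset(0,\infty)^N$. Suppose that the gains are stationary and ergodic, that $\mathbb E\log^2(1+s_{jj})<\infty$, and that interference is weak in the sense that
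$$\mathbb E\,\frac{s_{jj}\big(s_{jj}-\sum_{j'\ne j}s_{j'j}\big)}{\big(\sigma^2+\sum_{j'}a_{j'}s_{j'j}\big)^2}>0\qquad\text{for all }j\text{ and }a\in\mathcal A.\tag{1}$$

Appendix B shows that Theorems 1 and 2 then apply with $L=1$, $p=2$ and any $\beta$. So does Theorem 3 if the equilibrium is interior, and its exponent can be made arbitrarily close to $1/2$. The gains may follow Clarke–Jakes fading, whose correlations are not summable.

## 5 Concluding remarks

**Work presented.** Deterministic probing attains the optimal rate in every stationary ergodic environment covered by A1–A3. Randomization and centralization cannot improve its order in $k$ over the classes $\mathcal G_\varphi$.

**Played actions.** The optimal rate concerns the estimate $\hat a_k$. The played action differs from it by at most $\delta_i=O(k^{-\nu/(\beta L)})$, and may leave $\mathcal A$ by that amount.

**Vector actions.** A node with several coordinates runs one copy of the algorithm per coordinate, all with the same payoff. The proofs are unchanged.

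**Limitations.** The choice of $\lambda$ and $\gamma$ requires bounds on the stability constants. We have not optimized the dependence on $N$, and we do not treat states driven by the actions.

## Appendix A: Convergence Theorems

Constants $C$, and those implied by $O(\cdot)$, are deterministic and may change from line to line. In A.1 and A.2 they do not depend on $n_0$, on $\gamma$ or on the stage. Note that A2 makes $\nabla_a r_j$ bounded and Lipschitz, uniformly in $s$.

We use three classical results.

- **Van der Corput** [20, Theorem 2.2]. Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. For real $\mu\ne0$ and $t$, and a set $I$ of at most $n$ consecutive integers,
$$\Big|\sum_{\tau\in I}\mathrm e(\mu\tau^2+t\tau)\Big|\le C\big(n|\mu|^{1/2}+|\mu|^{-1/2}\big).$$
- **Von Bahr–Esseen** [21]. Martingale differences satisfy $\mathbb E|\sum Z_k|^p\le2\sum\mathbb E|Z_k|^p$ for $1\le p\le2$.
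- **Mourier's ergodic theorem** [22, §4.2]. The averages of an integrable stationary ergodic sequence in a separable Banach space converge almost surely, in norm, to its mean.

### A.1 Properties of the probing signals

**Lemma 1.** For $|m|\le d$, $\int_0^1K_j(\theta)u(\theta)^m\,d\theta=\mathbf 1\{m=e_j\}$.

*Proof.* The integrand is $f_1(\theta)f_2((2d+1)\theta)$, where
$$f_1(\theta)=2\sin^{|m|}(2\pi\theta)\sum_{\kappa=1}^d\kappa\sin(2\pi\kappa\theta),\qquad f_2(\theta)=2\sin(2\pi j\theta)\prod_{j'}\sin^{m_{j'}}(2\pi j'\theta).$$
The first factor has degree at most $2d$. All frequencies of the second are multiples of $2d+1$. So the integral equals $\int_0^1f_1\cdot\int_0^1f_2$.

Let $c_\kappa$ be the sine coefficients of $\sin^{|m|}t$, a trigonometric polynomial of degree at most $d$. Then $\int_0^1 f_1=\sum_\kappa\kappa c_\kappa$, which is the derivative of $\sin^{|m|}t$ at $0$. This equals $\mathbf 1\{|m|=1\}$. For $m=e_{j'}$, orthogonality gives $\int_0^1 f_2=\mathbf 1\{j'=j\}$. ∎

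Fix a stage $i$, a node $j$ and a level $l$, and write $n=n_i$. For $|m|\le d$ define
$$w^m_\tau=L\,\mathbf 1\{l(\theta_\tau)=l\}\,K_j(\theta_\tau)u(\theta_\tau)^m-\mathbf 1\{m=e_j\},$$
$$W^m[f](z)=\frac1n\sum_{\tau=0}^{n-1}w^m_\tau\, f(S_{k_i+\tau},z).$$
Let $T$ be the shift on state paths, so that $S_k=S_0\circ T^k$.

**Lemma 2.** For every function $X\in L^p$ of the state path and every interval $I\subset\{0,\dots,n-1\}$,
$$\Big\|\sum_{\tau\in I}w^m_\tau\,X\circ T^\tau\Big\|_p\le Cn^{1/p}\|X\|_p.$$

*Proof.* We have $w^m_\tau=F(\tau^2/n)$, where $F$ is $L$-periodic and piecewise smooth. It is continuous because $K_j$ vanishes at the integers, and it has mean zero by Lemma 1. Hence $F(\theta)=\sum_{\kappa\ne0}F_\kappa\,\mathrm e(\kappa\theta/L)$ with $|F_\kappa|\le C\kappa^{-2}$. Van der Corput's bound with $\mu=\kappa/(Ln)$ gives
$$\sup_t\Big|\sum_{\tau\in I}w^m_\tau\,\mathrm e(t\tau)\Big|\le C\sum_{\kappa\ne0}\kappa^{-2}\sqrt{|\kappa|n}\le C\sqrt n.$$
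The map $X\mapsto X\circ T$ is unitary on $L^2$. By the spectral theorem, the operator in the lemma has norm at most $C\sqrt n$ on $L^2$. Its norm on $L^1$ is at most $Cn$, since the weights are bounded. Riesz–Thorin interpolation gives the claim. ∎

Call an $\mathcal A$-valued function $Y$ of the state path **$\Lambda$-slow** for this stage if $|Y\circ T-Y|\le\Lambda/n$. Constants are $0$-slow.

**Lemma 3.** Let $Y$ be $\Lambda$-slow. Let $f(s,\cdot)$ be $A$-Lipschitz on $\mathcal A$ for every $s$, with $\|f(S_0,x_0)\|_p\le A$. Then
$$\|W^m[f](Y)\|_p\le C(1+\Lambda)A\,n^{-\nu}.$$

*Proof.* Put $X_\tau=f(S_{k_i},Y\circ T^{-\tau})$, so that $f(S_{k_i+\tau},Y)=X_\tau\circ T^\tau$. We have $\|X_0\|_p\le CA$ and $\|X_\tau-X_{\tau-1}\|_p\le A\Lambda/n$. Summation by parts gives
$$nW^m[f](Y)=\sum_{\tau=0}^{n-1}w^m_\tau X_0\circ T^\tau+\sum_{t=1}^{n-1}\sum_{\tau=t}^{n-1}w^m_\tau\,(X_t-X_{t-1})\circ T^\tau.$$
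Apply Lemma 2 to each sum over $\tau$. ∎

### A.2 The gradient estimate

**Proposition 1.** Assume A1 and A2. There are constants $C$ and $n_*$ with the following property. If $n_i\ge n_*$ and $Y$ is $\Lambda$-slow for stage $i$, then
$$|\hat g_i-G_i(x_i)|\le2\delta_i|x_i-Y|+\xi_i,\qquad\text{where }\ \|\xi_i\|_p\le C(1+\Lambda)n_i^{-\alpha}.$$

*Proof.* Drop the index $i$, and write $G_j$ for the $j$th component of the stage average. Note that $b^{\beta-1}=n^{-\nu}/b=n^{-\alpha}$. For each $j$ and $l$, put
$$Z=\frac1n\sum_\tau w^0_\tau\,\eta_{j,k_i+\tau}.$$
The weights are bounded and deterministic, so $\|Z\|_p\le Cn^{-\nu}$ by von Bahr–Esseen.

**Case A2(ii).** Taylor expansion at $x$ gives
$$b\,\big(D_{j,1}-G_j(x)\big)=Z+\sum_{|m|\le d}\frac{b^{|m|}}{m!}\,W^m[\partial^mr_j](x)+O(b^\beta).$$
The fundamental theorem of calculus, applied in each coordinate, shows that
$$\sup_{\mathcal A}|W|\le C\sum_{m'\in\{0,1\}^N}\int_{\mathcal A}|\partial^{m'}W|\qquad\text{for }W\in C^N.$$
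Minkowski's inequality and Lemma 2 then give $\|\sup_{\mathcal A}|W^m[\partial^mr_j]|\,\|_p\le Cn^{-\nu}$. Dividing by $b$ proves the claim, even without the term $2\delta|x-Y|$.

**Case A2(i), first step: one level.** We show that there is $\xi'\ge0$ with $\|\xi'\|_p\le C(1+\Lambda)n^{-\alpha}$ such that, for all $j$ and $l$,
$$|x-Y|\le\delta^{l-3}\quad\Longrightarrow\quad|D_{j,l}-G_j(x)|\le C_1\delta^{l(\beta-1)}+\xi'.\tag{2}$$

Fix $j$ and $l$, and put $h=\delta^l\ge b$. Let $\mathcal C=\{c\in h\mathbb Z^N:|c|\le h\delta^{-3}\}$. This set has at most $C\delta^{-3N}$ points. For $c\in\mathcal C$ define
$$f_{0,c}(s,z)=r_j(s,z+c)-r_j(s,z),\qquad f_{m,c}(s,z)=\frac{h^{|m|}}{m!}\,\partial^mr_j(s,z+c)\quad(1\le|m|\le d).$$
For $|m|=d$, replace $f_{m,c}(s,z)$ by its average over the cube of side $h$ centered at $z$. By the Hölder condition, this changes it by $O(h^\beta)$ and makes it Lipschitz with constant $Ch^{\beta-1}\le Ch$. Every $f_{m,c}$ is now bounded by $Ch\delta^{-3}$ and Lipschitz in $z$ with constant $Ch\delta^{-3}$. For $m=0$ this holds because $r_j$ and $\nabla_a r_j$ are both Lipschitz.

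Suppose that $|x-Y|\le h\delta^{-3}$. Write $x=Y+c+hv$ with $c\in\mathcal C$ and $|v|\le1$, and let $P_s(z)=\sum_{|m|\le d}f_{m,c}(s,Y)z^m$. Taylor expansion at $Y+c$ gives, for $|u|\le1$,
$$r_j(s,x+hu)=r_j(s,Y)+\sum_{|m'|\le d}\frac{\partial^{m'}P_s(v)}{m'!}\,u^{m'}+O(h^\beta),$$
$$h\,g_j(s,x)=\partial^{e_j}P_s(v)+O(h^\beta).$$
Each $\partial^{m'}P_s(v)$ is a linear combination of the $f_{m,c}(s,Y)$, with bounded coefficients that do not depend on $s$. Substituting in the definition of $D_{j,l}$, we obtain
$$|D_{j,l}-G_j(x)|\le C_1h^{\beta-1}+\frac{|Z|+|W^0[r_j](Y)|}{h}+\frac Ch\sum_{c\in\mathcal C}\ \sum_{|m|,|m'|\le d}\big|W^{m'}[f_{m,c}](Y)\big|.$$
The right side does not involve $x$. By Lemma 3 and the bound on $Z$, its second term has $L^p$ norm at most $C(1+\Lambda)n^{-\nu}/b$. By Lemma 3 again, its third term has norm at most $C(1+\Lambda)\delta^{-3N-3}n^{-\nu}$. Finally $\delta^{-3N-3}\le\delta^{-L}=1/b$. Summing these two terms over $j$ and $l$ defines $\xi'$ and proves (2).

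**Second step: the projections.** Choose $n_*$ so that $n\ge n_*$ implies $C_1\delta\le1$ and $\delta^{-2}\ge\operatorname{diam}\mathcal A$. Let $l^*$ be the largest $l\in\{1,\dots,L\}$ with $|x-Y|\le\delta^{l-3}$. It exists because $l=1$ qualifies. Write $G=G_j(x)$. Since $\beta\ge2$, (2) gives
$$|D_{j,l}-G|\le\delta^{l-1}+\xi'\qquad(l\le l^*).$$
So $G$ is within $\xi'$ of each interval $I_l$ with $l<l^*$.

The projection $z'$ of a number $z$ onto an interval $I$ satisfies $|z'-G|\le\max\{|z-G|,\operatorname{dist}(G,I)\}$. Therefore the projections with $l<l^*$ preserve any error bound that is at least $\xi'$.

If $l^*=L$, then (2) gives $|\hat g_j-G|\le C_1b^{\beta-1}+\xi'$. If $l^*<L$, the error after the projection onto $I_{l^*}$ is at most $2\delta^{l^*-1}+\xi'$. By maximality $|x-Y|>\delta^{l^*-2}$, so $|\hat g_j-G|\le2\delta|x-Y|+\xi'$. In both cases the claim holds with $\xi=\xi'+C_1n^{-\alpha}$. ∎

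### A.3 Exact convergence: Proofs of Theorems 1 and 2

Let $R_i=\sup_{\mathcal A}|G_i-\bar g|$, so that $\|R_i\|_p=\rho(n_i)$. By Mourier's theorem, the averages of $g(S_k,\cdot)$ over $0\le k<n$ converge almost surely to $\bar g$, uniformly on $\mathcal A$. Bounded convergence gives $\rho(n)\to0$, and hence $\bar\rho_k\to0$. The sum $n_iG_i$ is the difference of the sums up to $k_{i+1}$ and $k_i$, and $k_{i+1}\le Cn_i$ when $\gamma>1$. Thus $R_i\to0$ almost surely.

For a constant $Y\in\mathcal A$ and $n_i\ge n_*$, Proposition 1 gives
$$|x_{i+1}-\Phi(x_i)|\le\lambda\big(2\delta_i|x_i-Y|+\xi_i+R_i\big).\tag{3}$$
Since $\sum_i\|\xi_i\|_p<\infty$, the right side tends to zero almost surely. The map $\Phi$ is Lipschitz, so the first assertion of Theorem 1 follows by induction on $t$.

Now assume A3 and fix $q<q_1<q_2<1/\gamma$. Choose $t_*\ge1$ with $M(q/q_1)^{t_*}\le1$, and put
$$V(x)=\max_{0\le t<t_*}q_1^{-t}\,|\Phi^t(x)-a^*|.$$
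Then $V$ is Lipschitz, $V(x)\ge|x-a^*|$ and $V(\Phi(x))\le q_1V(x)$. Take $Y=a^*$ in (3), and enlarge $n_*$ so that the term containing $\delta_i$ is absorbed by $q_2-q_1$. For $n_i\ge n_*$ we get
$$V(x_{i+1})\le q_2V(x_i)+C(\xi_i+R_i).\tag{4}$$
Hence $x_i\to a^*$ almost surely. Since $|a_k-x_i|\le\delta_i$ in stage $i$, Theorem 1 is proved.

Let $i_0$ be the first stage with $n_{i_0}\ge n_*$. Taking $L^p$ norms in (4) and iterating gives, for $i\ge i_0$,
$$\|x_i-a^*\|_p\le Cq_2^{\,i-i_0}+C\sum_{i'=i_0}^{i-1}q_2^{\,i-i'}\big(n_{i'}^{-\alpha}+\rho(n_{i'})\big).\tag{5}$$
The derivation of (3)–(5) is also valid for $\gamma=1$ and $n_0\ge n_*$, with $i_0=0$. This gives the second bound of Theorem 2.

For $\gamma>1$, let $k\ge1$ lie in stage $i\ge i_0$. For $i'<i$ we have $n_{i'}\le k\le C\gamma^{i-i'}n_{i'}$, and therefore
$$n_{i'}^{-\alpha}+\rho(n_{i'})\le\frac{k}{n_{i'}}\,(k^{-\alpha}+\bar\rho_k)\le C\gamma^{i-i'}(k^{-\alpha}+\bar\rho_k).$$
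As $q_2\gamma<1$, the sum in (5) is at most $C(k^{-\alpha}+\bar\rho_k)$, and the first term is at most $C/k$. The stages before $i_0$ are covered by enlarging $C$. ∎

### A.4 Tracking: Proof of Theorem 3

We show that $y_i$ coincides with a slow point on an event of high probability, and then apply Proposition 1.

**First step: local contraction.** The point $a^*$ is an interior fixed point of $\Phi$, so $\bar g(a^*)=0$. Near $a^*$ the map $\Phi$ is $C^1$, with Jacobian $J=I+\lambda\nabla\bar g(a^*)$ at $a^*$. A3 gives $|J^tv|\le Mq^t|v|$. Hence $|v|_*=\sup_{t\ge0}q^{-t}|J^tv|$ is a norm, and $|Jv|_*\le q|v|_*$.

By continuity, there are a cube $\mathcal B\subset\mathcal A$ centered at $a^*$ and $\varepsilon>0$ with the following property. Whenever $\|G-\bar g\|_{C^1(\mathcal A)}\le\varepsilon$, the map $x\mapsto x+\lambda G(x)$ sends $\mathcal B$ into $\mathcal A$ and is $q_1$-Lipschitz on $\mathcal B$ for $|\cdot|_*$.

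Mourier's theorem in $C^1(\mathcal A)$ gives $\|G_i-\bar g\|_{C^1}\to0$ almost surely. The sequence $y_i$ satisfies (4) with $\xi_i=0$, so $y_i\to a^*$ almost surely. For an integer $i_1$, let $E$ be the set of state paths on which
$$y_i\in\mathcal B\quad\text{and}\quad\|G_i-\bar g\|_{C^1}\le\varepsilon\qquad\text{for all }i\ge i_1.$$
Let $E'$ be the event that, in addition, $x_i\in\mathcal B$ for all $i\ge i_1$. Then $\mathbb P(E')\to1$ as $i_1\to\infty$.

**Second step: slowness.** Suppose that the paths $\omega$ and $T^t\omega$ both lie in $E$, with $t\in\mathbb Z$. Shifting a window by $t$ adds or removes at most $2|t|$ terms. So the two versions of $G_i$ differ by at most $2H|t|/n_i$, uniformly on $\mathcal A$.

Put $\Delta_i=|y_i(\omega)-y_i(T^t\omega)|_*$. Then $\Delta_0=0$ and
$$\Delta_{i+1}\le q_1\Delta_i+C|t|/n_i\qquad(i\ge i_1).$$
For $i<i_1$ the same holds with $C$ in place of $q_1$. Since $q_1\gamma<1$, there is a deterministic $\Lambda$, depending on $i_1$, such that
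$$|y_i(\omega)-y_i(T^t\omega)|\le\Lambda|t|/n_i\qquad\text{for all }i.\tag{6}$$

We extend $y_i$ from $E$ along each orbit by McShane's formula:
$$Y_i(\omega)=\Pi\Big(\inf\big\{\,y_i(T^t\omega)+\Lambda|t|\,n_i^{-1}(1,\dots,1)\ :\ t\in\mathbb Z,\ T^t\omega\in E\,\big\}\Big).$$
The infimum is coordinatewise, and we put $Y_i=a^*$ on orbits that miss $E$. Replacing $\omega$ by $T\omega$ changes each competitor by at most $\Lambda/n_i$, so $Y_i$ is $\Lambda$-slow for stage $i$. By (6), $Y_i=y_i$ on $E$.

**Third step: comparison.** Apply Proposition 1 with $Y=Y_i$. On $E'$, for all $i$ beyond a deterministic index,
$$|x_{i+1}-y_{i+1}|_*\le(q_1+C\delta_i)|x_i-y_i|_*+C\xi_i\le q_2|x_i-y_i|_*+C\xi_i.$$
Iterating as in (5) gives
$$\|\mathbf 1_{E'}(x_i-y_i)\|_p\le C(i_1)\,n_i^{-\alpha}.$$
Since $\mathbb P(E')$ can be made arbitrarily close to $1$, this proves boundedness in probability. As $p>1$, the series $\sum_{i\ge1}\mathbf 1_{E'}\big(n_i^\alpha|x_i-y_i|/i\big)^p$ has finite expectation. Its terms therefore tend to zero almost surely. Let $i_1\to\infty$ and note that $i$ is of order $\log n_i$. ∎

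### A.5 Optimality: Proof of Theorem 4

Choose smooth compactly supported functions $Q$ and $\psi$ with $Q(t)=-t^2/2$ and $\psi(t)=t$ on $[-1,1]$. Nodes $j\ge2$ receive $Q(a_j)$ without noise. For node 1 we construct two pairs of models, indexed by a sign.

In each pair we run the algorithm on both models with the same randomness. Suppose the observations agree on an event of probability $P_0$. Then so do the outputs, and one of the two expected errors is at least $P_0|a^*_+-a^*_-|/2$.

**The feedback term.** We perturb the payoff at a small scale, as in [10]. The state is constant, so $\rho=0$. Put $h=k^{-\nu/\beta}$, $c_0=1/(2\max\{1,\|\psi''\|_\infty\})$ and
$$r_1^\pm(a)=Q(a_1)\pm c_0h^\beta\psi(a_1/h).$$
These payoffs satisfy A2(i) uniformly in $k$ and are concave on $\mathcal A$. The first coordinate of $\Phi(a)$ is the projection of $\pm c_0h^{\beta-1}\psi'(a_1/h)$ onto $[-1,1]$, and the others are zero. So $\Phi$ is a $1/2$-contraction, and $a_1^*=\pm c_0h^{\beta-1}=\pm c_0k^{-\alpha}$.

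Let $B_t$ be independent Bernoulli variables of mean $1/(2k)$, and set
$$\eta_{1,t}=\pm c_0h^\beta\psi(a_{1,t}/h)\,(2kB_t-1).$$
These are martingale differences, with $L^p$ norm at most $Ch^\beta((2k)^\nu+1)\le C$. With probability at least $1/2$, $B_0=\dots=B_{k-1}=0$. On that event node 1 observes $Q(a_{1,t})$ in both models. One of the expected errors is thus at least $c_0k^{-\alpha}/2$.

**The memory term.** Take no noise, and let $r_1(s,a)=Q(a_1)+s\psi(a_1)$ for $|s|\le1$. Let $S_t=\pm\varphi(k)Z_t$, where $Z_t$ is the stationary Markov chain on $\{0,1\}$ that flips with probability $1/(2k)$. Then $\Phi$ is constant and $a_1^*=\pm\varphi(k)/2$.

The chain has correlation $(1-1/k)^t$ at lag $t\ge1$. Hence
$$\rho(n)\le\varphi(k)\min\{1,\sqrt{k/n}\}\le\varphi(n),$$
and both models lie in $\mathcal G_\varphi$. With probability at least $1/4$, $Z_0=\dots=Z_{k-1}=0$, and then all states and payoffs agree. One of the expected errors is thus at least $\varphi(k)/8$.

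The larger of the two lower bounds is at least half their sum. ∎

## Appendix B: Conditions for Stability and for the Example

**Variational stability.** Let $|\cdot|_2$ be the Euclidean norm, and let $H'$ be a Euclidean Lipschitz constant of $\bar g$. Suppose that an equilibrium $a^*$ satisfies $\langle\bar g(x),x-a^*\rangle\le-\mu|x-a^*|_2^2$ on $\mathcal A$, with $\mu>0$. This holds in every strongly monotone game. For $x'=\Phi(x)$, the projection inequality gives
$$|x'-a^*|_2^2\le|x-a^*|_2^2-|x'-x|_2^2+2\lambda\langle\bar g(x),x'-a^*\rangle.$$
The inner product is at most $-\mu|x'-a^*|_2^2+H'|x'-x|_2\,|x'-a^*|_2$. Therefore
$$(1+2\lambda\mu-\lambda^2H'^2)\,|x'-a^*|_2^2\le|x-a^*|_2^2,$$
which gives the bound in A3 for $\lambda<2\mu/H'^2$.

**Diagonal dominance.** Suppose that $\bar g\in C^1$ and that, for some $\mu>0$,
$$\partial_j\bar g_j+\sum_{j'\ne j}|\partial_{j'}\bar g_j|\le-\mu\quad\text{on }\mathcal A,\text{ for all }j.\tag{7}$$
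For small $\lambda$, the absolute row sums of $I+\lambda\nabla\bar g$ are at most $1-\lambda\mu$. So $\Phi$ is a contraction in the maximum norm. Its fixed point is a Nash equilibrium, because each expected payoff is concave in the node's own action. The local conditions of [1] say that $\bar g(a^*)=0$ and that the left side of (7) is negative at $a^*$. By continuity, (7) then holds on every sufficiently small box containing $a^*$.

**The example.** Apart from the price term, $r_j/B$ is a difference of two functions of the form $\log(\sigma^2+\sum a_{j'}s_{j'j})$. Where all powers are at least $a_{\min}>0$, a derivative of order $|m|\ge1$ of such a function is bounded by $(|m|-1)!\,a_{\min}^{-|m|}$, whatever the gains. The logarithmic moment condition gives $r_j(S_0,x_0)\in L^2$. After the cutoff of Section 3, and with $n_0$ large, A2(ii) holds for every $\beta$.

Direct differentiation shows that the left side of (7) equals $-B$ times the expectation in (1). It is continuous and negative on the compact set $\mathcal A$. Hence (7) holds, and so does A3 for small $\lambda$ and $\gamma$ near $1$.

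## References

1. A. F. Hanif, H. Tembine, M. Assaad, D. Zeghlache, *On the convergence of a Nash seeking algorithm with stochastic state dependent payoffs*, arXiv:1210.0193.
2. P. Frihauf, M. Krstic, T. Başar, *Nash equilibrium seeking in noncooperative games*, IEEE Trans. Automat. Control 57 (2012).
3. M. S. Stanković, K. H. Johansson, D. M. Stipanović, *Distributed seeking of Nash equilibria with applications to mobile sensor networks*, IEEE Trans. Automat. Control 57 (2012).
4. C. K. Lauand, S. Meyn, *Extremely fast convergence rates for extremum seeking control with Polyak-Ruppert averaging*, arXiv:2206.00814.
5. M. Bravo, D. S. Leslie, P. Mertikopoulos, *Bandit learning in concave N-person games*, arXiv:1810.01925.
6. D. Drusvyatskiy, M. Fazel, L. J. Ratliff, *Improved rates for derivative free gradient play in strongly monotone games*, arXiv:2111.09456.
7. W. Ba, T. Lin, J. Zhang, Z. Zhou, *Doubly optimal no-regret online learning in strongly monotone games with bandit feedback*, arXiv:2112.02856.
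8. T. Tatarenko, M. Kamgarpour, *Convergence rate of learning a strongly variationally stable equilibrium*, arXiv:2304.02355.
9. Y. Huang, J. Hu, *Zeroth-order learning in continuous games via residual pseudogradient estimates*, arXiv:2301.02279.
10. B. T. Polyak, A. B. Tsybakov, *Optimal order of accuracy of search algorithms in stochastic optimization*, Probl. Inf. Transm. 26 (1990).
11. A. Akhavan, M. Pontil, A. B. Tsybakov, *Exploiting higher order smoothness in derivative-free optimization and continuous bandits*, NeurIPS 2020.
12. H. Zhang et al., *Sharp minimax rates for highly smooth strongly convex zeroth-order optimization*, arXiv:2610.00276.
13. A. Beznosikov, V. Novitskii, A. Gasnikov, *One-point gradient-free methods for smooth and non-smooth saddle-point problems*, arXiv:2103.00321.
14. M. S. Radenković, M. S. Stanković, S. S. Stanković, *On stochastic extremum seeking via adaptive perturbation–demodulation loop*, J. Optim. Theory Appl. (2018).
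15. S.-J. Liu, M. Krstic, *Stochastic averaging in discrete time and its applications to extremum seeking*, arXiv:1502.04940.
16. B. Prokhorov, S. Chebykin, A. Gasnikov, A. Beznosikov, *Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity*, arXiv:2601.01160.
17. S. Chandak, A. Yadav, A. Ozgur, N. Bambos, *Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis*, arXiv:2603.19648.
18. C. T. Yilmaz, M. Krstic, *Prescribed-time extremum seeking for delays and PDEs using chirpy probing*, IEEE Trans. Automat. Control (2024).
19. O. V. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. 35 (1990).
20. S. W. Graham, G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.
21. B. von Bahr, C.-G. Esseen, *Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2*, Ann. Math. Statist. 36 (1965).
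22. U. Krengel, *Ergodic Theorems*, de Gruyter, 1985.
23. P. W. Glynn, D. Ormoneit, *Hoeffding's inequality for uniformly ergodic Markov chains*, Statist. Probab. Lett. 56 (2002).
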